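# The Joint Cost of Topology, Reach and Accuracy in ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Yao, Goswami and Chen bound the size of a ReLU network that approximates the indicator of a union of balls and solid tori by $O(\beta^2/\epsilon)$, where $\beta$ is the total Betti number and $\epsilon$ is the squared error. We determine how far this bound can be lowered. Some hypothesis on the data distribution is necessary, and we assume bounded density at the scale of each ball or torus. For shapes of radius at least $\tau$ in $[0,1]^d$ and networks with $L\ge 6$ hidden layers, the optimal size is

$$\sqrt\beta+\left(\frac{\min\{\beta,1/\tau\}^2}{\epsilon}\right)^{1/\alpha},\qquad \alpha=2(L-1)+\frac1{d-1},$$

up to factors polynomial in $L$ and $\log(\beta/\epsilon)$. In particular, the optimal size is not the sum of a topological cost and a geometric cost.

## 1 Introduction

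The number of neurons needed to describe a data set should depend on its shape. Two standard descriptors of shape are the total Betti number $\beta$, which counts components and holes, and the reach $\tau$, which measures the smallest geometric feature.

Yao et al. (2024) combine them in one size bound. They map a data manifold to a *topological representative*, a union of at most $\beta$ balls and solid tori, and then approximate the indicator of that union. Their Theorem 1 charges $O(d^2\beta^2/\epsilon)$ neurons at depth $O(\log\beta)$ for the second step. Reach enters their overall bound through separate additive terms. They prove no lower bound.

It is not obvious that $\beta$ should multiply $1/\epsilon$ at all. A deep network can find the ball containing its input, move that ball onto a template, and approximate the template once. This suggests that the costs of topology and accuracy simply add.

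We show that they multiply. The first layers act before the balls have been brought together, and a hyperplane meets only about a $1/B$ fraction of randomly placed balls, where $B=\min\{\beta,1/\tau\}$. The network therefore loses a factor $B$ in resolution, and curvature turns this into a factor $B^2$ in error. A matching construction shares all later layers among the shapes.

**Main Theorem.** (Informal) *For regular unions of $\beta$ balls and tori of radius at least $\tau$, the worst-case size needed for error $\epsilon$ with $L\ge6$ hidden layers is $\sqrt\beta+(B^2/\epsilon)^{1/\alpha}$, up to factors polynomial in $L$ and $\log(\beta/\epsilon)$.*

With no restriction on reach, the ratio $\beta^2/\epsilon$ of Yao et al. is thus the right quantity at high accuracy, but its exponent is $1/\alpha$. For $d=3$ and six hidden layers, the answer is $\sqrt\beta+(\beta^2/\epsilon)^{2/21}$. At depth $\Theta(\log\beta)$ and error $\beta^{-O(1)}$, it is $\sqrt\beta$.

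Section 2 reviews earlier work, and Section 3 fixes the setting. Section 4 states the results and explains the arguments. Full proofs are in the Appendix.

## 2 Related Works

**Network size and topology.** Bianchini & Scarselli (2014), Ergen & Grillo (2024) and Beshkov (2026) study which Betti numbers a network can express. There the network chooses the shape, whereas here the shape is prescribed. Lee & Ye (2023) give width upper bounds in terms of Betti numbers for certain polyhedral sets. We know of no earlier lower bound that couples the Betti number with the accuracy.

**Approximating curved boundaries.** Safran & Shamir (2017) approximate one ball with two hidden layers of width $O(c_\mu d^2/\sqrt\epsilon)$, where $c_\mu$ depends on the distribution. They and Yarotsky (2017) derive depth-dependent lower bounds for smooth functions by counting linear pieces, following Telgarsky (2016). Our Lemma 7 is a layer-by-layer relative of that argument. Petersen & Voigtlaender (2018) find optimal weight counts for piecewise smooth classes, and Nagler (2026) gives sharp width–depth rates for Hölder classes. These results do not track the number of components.

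**Borrowed techniques.** The dimension-dependent rates of ridge approximation go back to Candès & Donoho (1999) and Maiorov (1999). Lemma 6 uses the fact that ridge functions have spectrum on lines, as in Eldan & Shamir (2016). Its sum of squares is akin to the quadrature bounds of Vybíral (2020). Storing $n^2$ breakpoints in two layers of width $O(n)$ follows Shen et al. (2019). Lemma 5 uses Maurey's sampling argument (see Barron, 1993). Placing the rational approximants of Newman (1964) inside a threshold gate follows Beigel et al. (1995).

## 3 Preliminaries

Fix $d\ge2$ and a regularity constant $\Lambda\ge4$, and put $k=d-1$. The constants $c,C$ and those in $O(\cdot)$ depend only on $d$ and $\Lambda$. They never depend on the depth.

**Networks and risk.** We use layered feed-forward networks $h:\mathbb R^d\to\mathbb R$ with activation $\sigma(t)=\max\{t,0\}$, an affine output and unrestricted real weights. The *size* is the number of hidden neurons, taken to be at least one. A network with $L$ hidden layers has depth $L+1$ in the convention of Yao et al. We write

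$$R(h)=\int(h-I_{\mathcal M})^2\,d\mu,\qquad \alpha=2(L-1)+1/k .$$

**Primitives and reach.** The reach of a closed set is the supremum of the distances within which every point has a unique nearest point in the set.

**Definition 1 (Primitive).** A *primitive of radius $r$* is a closed ball of radius $r$, or a rigid image of a solid torus

$$\{(x',x'')\in\mathbb R^j\times\mathbb R^{d-j}:(|x'|-r')^2+|x''|^2\le r^2\},\qquad 2\le j\le d,\quad 2r\le r'\le\Lambda r .$$

The choice $j=2$ gives $S^1\times B^{d-1}$, and $j=d-1$ gives the formula of Yao et al. The boundary of a primitive has reach $r$.

**Problem setup.** We require the distribution to be spread out at the scale of each primitive.

**Definition 2 (Instance).** A *$(\beta,\tau)$-instance* consists of an absolutely continuous probability measure $\mu$ on $\mathbb R^d$ and a union $\mathcal M$ of at most $\beta$ primitives of radius at least $\tau$, with total Betti number at most $\beta$. We require that $\mathcal M$ be covered by at most $\Lambda\beta$ axis-parallel boxes in $[0,1]^d$ with disjoint interiors, such that for each box $X$:

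1. $\mathcal M\cap X=P\cap X\neq\emptyset$ for one of the primitives $P$, and the sides of $X$ are within a factor $\Lambda$ of the radius of $P$;
2. the density of $\mu$ on $X$ is at most $\Lambda$ times its mean over $X$.

The radii and the masses of the boxes may differ by arbitrary factors. Connected sums are included when $\Lambda\ge8$: take tori with $j=2$ and $r'=3r$, with centres $7r$ apart along the first axis, and cut along the bisecting hyperplanes. Our lower bounds use only disjoint balls whose entire boundary has reach at least $\tau$.

**Definition 3 (Optimal Size).** $S_L(\beta,\tau,\epsilon)$ is the least $N$ such that every $(\beta,\tau)$-instance admits a network with at most $L$ hidden layers, size at most $N$ and risk at most $\epsilon$.

## 4 Main Results

### 4.1 Complexity Forced by Topology

Proposition 1 and Theorem 1 of Yao et al. are stated for every continuous distribution, with a size independent of it. No such bound is possible.

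**Proposition 1 (No Distribution-Free Bound).** *For every $N$ there is a continuous probability density under which every network of size at most $N$, of any depth, has risk at least $c$ for the unit ball.*

Their proof passes a uniform error through a ramp without accounting for its slope, which depends on the distribution. This is why Definition 2 includes condition 2.

The next estimate records what each layer can contribute near one ball. A *marked cube* is a cube containing a concentric ball whose radius is a quarter of its side.

**Proposition 2 (Contribution of Each Layer).** *Let a network have $n_1,\dots,n_L\ge0$ neurons in its hidden layers, with skip connections allowed. Its risk for the ball in a marked cube, under the uniform distribution on the cube, is at least*

$$c^L(1+n_L)^{-1/k}\prod_{\ell<L}(1+n_\ell)^{-2}.$$

With many balls, most early neurons are affine near any given ball and so contribute nothing there.

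**Theorem 1 (Topology Multiplies the Error).** *Divide $[0,1]^d$ into $G^d$ equal cubes, and mark $\beta$ of them, drawn uniformly and independently. Let $\mathcal M$ be the union of their balls, and let $\mu$ be the average of the uniform distributions on the drawn cubes. With probability at least $1-1/(2G)$, the following holds for all $L\ge3$ and $N\ge\sqrt{\min\{\beta,G\}}$. Every network with at most $L$ hidden layers and size at most $N$ satisfies*

$$R(h)\ge\frac{c^L}{\log^2(2G)}\cdot\frac{\min\{\beta,G\}^2}{N^{\alpha}} .$$

If $N$ exceeds about $\min\{\beta,G\}$, the loss occurs in the first layer. For smaller $N$, the first layer misses most cubes, and the rest of the loss occurs in the second layer. The two regimes give the same formula. The proof is in Appendix A.4.

### 4.2 Sharing Neurons across Primitives

**Theorem 2 (Matching Construction).** *Let $L\ge6$, $\tau\le1/4$ and $B=\min\{\beta,1/\tau\}$. For every $(\beta,\tau)$-instance and every integer $n\ge\max\{C,\sqrt\beta\}$, there is a network with $L$ hidden layers and size at most $(L\log n)^Cn$ such that*

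$$R(h)\le C B^2n^{-\alpha}\log n .$$

*Proof Sketch.* Identifying the primitive first and approximating it afterwards would waste layers, and each wasted layer costs a factor $n^2$. We do both at once. The first two layers compute coordinates relative to the correct box before that box has been identified. Later layers refine these coordinates while a table returns the equation of the primitive.

After $L-1$ layers, the input is located in a cell of relative side $\rho\le B/n^{L-1}$. There the boundary is close to one of $2^k$ standard quadrics in suitable affine coordinates. The last layer approximates these quadrics, with the same neurons serving many cells and primitives. The error is $O(\rho^2n^{-1/k}\log n)$. Appendix A.5 gives the details.

### 4.3 Overall Complexity

**Theorem 3 (Main Theorem).** *There is $\epsilon_0>0$, depending only on $d$, with the following property. Let $0<\epsilon\le\epsilon_0$ and $0<\tau\le1/4$, and let $\beta$ be an integer with $1\le\beta\le(4\tau)^{-d}$. Put*

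$$\Psi=\sqrt\beta+\left(\frac{\min\{\beta,1/\tau\}^2}{\epsilon}\right)^{1/\alpha},\qquad\lambda=L+\log(\beta/\epsilon).$$

*For every $L\ge6$,*

$$\lambda^{-C}\Psi\le S_L(\beta,\tau,\epsilon)\le\lambda^C\Psi .$$

*The lower bound holds for every $L\ge3$.*

The restriction on $\beta$ is the packing limit up to a constant. The factor $\lambda$ does not involve $\tau$, so the theorem remains sharp for arbitrarily small primitives.

**Corollary 1 (No Additive Decomposition).** *Fix $L\ge6$. There are no nonnegative functions $f,g$ such that $S_L(\beta,\tau,\epsilon)$ equals $f(\beta,\epsilon)+g(\tau,\epsilon)$ up to factors $\lambda^{O(1)}$ throughout the range of Theorem 3.*

## 5 Conclusion

We have determined, up to logarithms, the size needed for regular topological representatives at every depth from six hidden layers to polylogarithmically many. Topology costs $\sqrt\beta$ neurons for storage. It also multiplies the attainable error by $\beta^2$, until the reach caps this factor at $\tau^{-2}$.

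For three to five hidden layers we prove only the lower bound. We do not optimize the dependence on $d$, and the construction uses large weights. Our results concern the representatives themselves, so they do not determine the cost of mapping a general manifold onto one.

## A Appendix

### A.1 Additional Definitions

**Skip networks.** $\mathcal N(n_1,\dots,n_L)$ is the class of networks with at most $n_\ell$ neurons in hidden layer $\ell$, where each neuron and the output may read the input and all earlier layers. It is invariant under affine changes of the input. A neuron that is affine on a set can be deleted without changing the output on that set.

**Gated networks.** Let $V_0$ be the space of affine functions on $\mathbb R^d$. Let $V_\ell$ be spanned by $V_{\ell-1}$ and finitely many chosen *gates* $p\cdot\mathbf 1[g>0]$ with $p,g\in V_{\ell-1}$. Weak inequalities are also available, since $p\,\mathbf 1[g\ge0]=p-p\,\mathbf 1[-g>0]$.

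**Standard quadrics.** For $\varsigma\in\{\pm1\}^k$, put $q_\varsigma(v)=\sum_i\varsigma_iv_i^2$.

### A.2 Preliminary Results

**Lemma 1 (Removing Gates).** *Let $\bar h=c_0+\sum_ic_i\mathbf 1[g_i>0]$ with $g_i\in V_{L-1}$ use $N_0$ gates in total. There are ReLU networks with $L$ hidden layers and size at most $2L(N_0+d)$ whose risks converge to that of $\bar h$.*

*Proof.* Replace each gate by $\sigma(K^2g-K+p)-\sigma(K^2g-K)$, and carry earlier values forward using $t=\sigma(t)-\sigma(-t)$. For a fixed input, induction on the layers shows that every value is exact once $K$ is large. The last gates have $p=1$, so the output is bounded by $\sum_{i\ge0}|c_i|$. Apply dominated convergence. ∎

**Lemma 2 (Table Lookup).** *Let $y\in V_\ell$, and let $\phi:\mathbb R\to\mathbb R$ be right-continuous and piecewise affine with $O(n^2)$ breakpoints. Then $O(n)$ gates suffice to put $\phi(y)$ in $V_{\ell+2}$.*

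*Proof.* Cut the line into $O(n)$ half-open blocks with at most $n$ breakpoints each. The gates $\mathbf 1[y\ge t]$ and $y\mathbf 1[y\ge t]$ at the block ends put every blockwise affine function of $y$ in $V_{\ell+1}$. We can write $\phi(y)=p_0+\sum_{i\le n}p_i\mathbf 1[y\ge t_i]$ with $p_i$ blockwise affine and $t_i$ blockwise constant. This takes $n$ more gates. ∎

The next lemma extracts a digit and evaluates polynomials in that digit within the same layer. Fix $p=O(1)$. Call a polynomial *$D$-sparse* if it has degree at most $D$ and each monomial involves at most $p$ distinct variables.

**Lemma 3 (Programmable Half-Spaces).** *Let $M,D\ge2$. Suppose that $e_1,\dots,e_M\in V_{L-2}$ take values in $\{0,\dots,n\}$, that $y,y'\in V_{L-2}^d$ take values in $[0,1)^d$, and that $Z\in V_{L-1}$ takes finitely many values. Put $\mathbf a=(e,\lfloor ny'\rfloor)$. One can add $(MD)^{O(1)}n$ gates to layer $L-1$ so that, for all $D$-sparse $P_0,\dots,P_d$, the function*

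$$\mathbf 1[Z=0]\cdot\mathbf 1\Big[P_0(\mathbf a)+\sum_iP_i(\mathbf a)y_i>0\Big]$$

*is a linear combination of $D^{O(1)}$ functions $\mathbf 1[g>0]$ with $g\in V_{L-1}$.*

*Proof.* Let $\Theta$ consist of the vectors $\theta=(\theta',\theta'')\in\{0,\dots,D\}^{M+d}$ with at most $p$ nonzero entries. Interpolation in $\theta$ shows that every $D$-sparse monomial of degree $j$ is a linear combination of the powers $(\theta\cdot\mathbf a)^j$ with $\theta\in\Theta$.

Put $Y_\theta=\theta'\cdot e+n\theta''\cdot y'\in V_{L-2}$. With braces denoting fractional parts,

$$\lfloor Y_\theta\rfloor=\theta\cdot\mathbf a+\lfloor\theta''\cdot\{ny'\}\rfloor .$$

Call the last term a *carry*. Add the gates $\mathbf 1[Y_\theta\ge t]$ and $y_i\mathbf 1[Y_\theta\ge t]$ for all $\theta\in\Theta$ and all integers $0\le t\le pDn$. Every function of $\lfloor Y_\theta\rfloor$, multiplied by $1$ or $y_i$, now lies in $V_{L-1}$. Hence so do $\mathbf a$ and all the carries.

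The carries are determined by the position of $\{ny'\}$ relative to $D^{O(1)}$ hyperplanes in $\mathbb R^d$. They therefore have $D^{O(1)}$ joint values. Choose a linear combination $U$ of the carries and $Z$ that distinguishes all their joint values.

Let $s$ be a value of $U$ at which $Z=0$. The carries are constant on $\{U=s\}$, so some bounded $g_s\in V_{L-1}$ equals $P_0+\sum_iP_iy_i$ there. For large $K$,

$$\mathbf 1[U=s]\,\mathbf 1[g_s>0]=\mathbf 1[g_s+K(U-s)>0]-\mathbf 1[U>s].$$

Sum over these values $s$. ∎

**Lemma 4 (Rational Normal Form).** *Fix $c_0>0$ and a bounded box of pairs $(g,H)$, where $g\in\mathbb R^d$ and $H$ is a symmetric $d\times d$ matrix. Constants may depend on these choices. For $0<\eta<1/4$, there are rational maps $b(g,H)\in\mathbb R^d$ and $A_\varsigma(g,H)\in\mathbb R^{k\times d}$ of degree $\log^{O(1)}(1/\eta)$ such that, outside a subset of the box of measure $O(\eta)$:*

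1. *the maps are defined and bounded by $C$, and $A_\varsigma g=0$;*
2. *if $|g|>c_0$, there is $\varsigma^*$ such that $A_\varsigma=O(\eta)$ for $\varsigma\ne\varsigma^*$ and*

$$u^{T}Hu=q_{\varsigma^*}(A_{\varsigma^*}u)+(g\cdot u)(b\cdot u)+O(\eta)\qquad(u\in[0,1]^d).$$

*Proof.* Call a function *elementary* if it is built from constants and coordinates by finitely many sums, products and applications of $\sqrt{|t|}$ and $1/t$, where $1/0=0$. Case distinctions are elementary because $\mathbf 1[t>0]=(t+|t|)/(2t)$.

**An exact form.** Suppose $|g|>c_0$. Put $\Pi=I-gg^T/|g|^2$ and $b=(I+\Pi)Hg/|g|^2$. Then

$$u^THu=u^T\Pi H\Pi u+(g\cdot u)(b\cdot u).$$

Start with $K=\Pi H\Pi$. Among the coordinate vectors and their pairwise sums, take the first $e$ maximizing $|e^TKe|$. By polarization, this maximum is at least $c\|K\|$. Record the row $a=Ke/\sqrt{|e^TKe|}$ and the sign $s$ of $e^TKe$, with $s=1$ if $K=0$. Replace $K$ by $K-saa^T$.

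The rows are bounded and orthogonal to $g$. If $K\neq0$, the step adds $e$ to the kernel, so $K=0$ after $k$ steps. Let $\varsigma^*$ be the recorded signs and $A_{\varsigma^*}$ the matrix of recorded rows. Set the other $A_\varsigma$ to zero, and set all maps to zero when $|g|\le c_0$. These maps are elementary and satisfy both conclusions exactly.

**Rational approximation.** We claim that every elementary $f$ is within $\eta$ of a rational function of degree $\log^{O(1)}(1/\eta)$, outside a set of measure $\eta$.

Since $f$ is semialgebraic, it satisfies an equation $\sum_{i=0}^jp_if^i=0$ wherever $f\ne0$, with polynomials $p_0,p_j\not\equiv0$. For a fixed nonzero polynomial $P$, the set $\{|P|\le t\}$ has measure $O(t^c)$ in the box. So outside a set of measure $\eta$, either $f=0$ or $\eta^C\le|f|\le\eta^{-C}$.

Now induct on the expression, approximating the arguments with $\eta$ replaced by a sufficiently high fixed power of $\eta$.

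- Sums and products follow from the upper bound on the arguments.
- For $1/t$, use $t/(t^2+\gamma)$ with $\gamma$ a high power of $\eta$. It is exact at zero, has error at most $\gamma/|t|^3$ elsewhere, and is $\gamma^{-1}$-Lipschitz.
- For $\sqrt{|t|}=\sqrt{\sqrt{t^2}}$, use the theorem of Newman (1964): $\sqrt t$ has rational approximants of degree $O(m)$ with uniform error $O(e^{-\sqrt m})$ on $[0,1]$. Rescale, add the error bound to make the approximant nonnegative, and apply it twice.

This proves the claim. Apply it to each entry of $b$ and $A_\varsigma$. Finally, multiply the approximants of $A_\varsigma$ on the right by $\Pi$, which restores $A_\varsigma g=0$. ∎

### A.3 Approximating a Single Primitive

**Lemma 5 (Approximating a Quadric).** *Let $q=q_\varsigma$, $n\ge2$ and $\delta=n^{-1/k}$, and let $v$ range over a fixed bounded subset of $\mathbb R^k$. There is a random linear combination $W_\varsigma(z,v)$ of $1$ and $O(n\log n)$ functions $\mathbf 1[z+w\cdot v>t]$, with $|W_\varsigma|\le C\sqrt n$ everywhere, whose error*

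$$\mathcal E(z,v)=\mathbb E\,\big|W_\varsigma(z,v)-\mathbf 1[z+q(v)\le0]\big|^2$$

*satisfies*

$$\int_{\mathbb R}\mathcal E(z,v)\,dz\le C\delta\log n,\qquad\mathcal E(z,v)\le\frac{C\log n}{z^2}.\tag{1}$$

*Proof.* **Decomposition into scales.** Let $\Phi$ be the convolution of $\mathbf 1_{(-\infty,0]}$ with a function whose Fourier transform is smooth, even, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Then $\psi(t)=\Phi(t)-\Phi(t/2)$ is a Schwartz function with spectrum in $1/2\le|\omega|\le2$.

Put $t=z+q(v)$ and $J=\lfloor\log_2(1/\delta)\rfloor$. For $s=2^{-J},\dots,2^{J-1}$, define

$$f_s=\psi(t/s),\quad\kappa_s=s^{-k/2}\quad(s<1),\qquad\qquad f_s=\psi(t/s)-\psi(z/s),\quad\kappa_s=1/s\quad(s\ge1).$$

Telescoping gives

$$\Big|\mathbf 1[t\le0]-\Phi(z)-\sum_sf_s\Big|\le C(1+|t|/\delta)^{-2}+C\delta(1+\delta|z|)^{-2}.$$

The square of this remainder satisfies both bounds in (1).

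**Ridge representation.** Let $\bar s=\max\{1,s\}$, and let $p_s$ be the probability density on $\mathbb R^k$ proportional to $(1+|w|/\bar s)^{-k-5}$. Put $t_w=q(w)/4$ for $s<1$ and $t_w=0$ otherwise. We claim that

$$f_s=\kappa_s\int\Gamma_{s,w}\Big(\frac{z+w\cdot v-t_w}{s}\Big)p_s(w)\,dw,\qquad|\Gamma_{s,w}(x)|+|\Gamma'_{s,w}(x)|\le\frac C{(1+|x|)^2}.\tag{2}$$

Take a smooth cutoff $\chi$ equal to $1$ on the range of $v$. Fourier inversion, first for $\psi$ and then in $v$, gives

$$f_s=\frac1{2\pi}\iint\hat\psi(\omega)\,a(\omega,w)\,e^{i\omega(z+w\cdot v-t_w)/s}\,d\omega\,dw,$$

where, with $y_w=(\varsigma_iw_i/2)_i$,

$$a(\omega,w)=\Big(\frac{|\omega|}{2\pi s}\Big)^k\times\begin{cases}\int\chi(y)\,e^{i\omega q(y-y_w)/s}\,dy,&s<1,\\[2pt]\int\chi(y)\,(e^{i\omega q(y)/s}-1)\,e^{-i\omega w\cdot y/s}\,dy,&s\ge1.\end{cases}$$

It suffices to show that $|\partial_\omega^ja|\le C\kappa_sp_s(w)$ for $j\le2$ on the support of $\hat\psi$. Integrating by parts twice in $\omega$ and taking real parts then yields (2).

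For $s\ge1$, the factor $e^{i\omega q(y)/s}-1$ and its derivatives are $O(1/s)$, and integration by parts in $y$ gives the bound.

For $s<1$, the operator $\omega\partial_\omega$ acts on the exponential as $\frac12(y-y_w)\cdot\nabla_y$. After integration by parts, it only replaces $\chi$ by an amplitude with the same support and with derivatives polynomially bounded in $w$. For bounded $w$, the integral is $O(s^{k/2})$ by stationary phase. For large $w$, the phase has gradient at least $c|w|/s$, so the integral decays faster than every power of $s/|w|$. This proves (2).

**Sampling.** On $(i,i+1]$, with $i\in\mathbb Z$, we have

$$\Gamma(x)=\Gamma(i+1)-\int_i^{i+1}\Gamma'(r)\mathbf 1[x\le r]\,dr.$$

Thus a profile $\Gamma$ as in (2) is a signed mixture of indicators of intervals $(i,r]\subset(i,i+1]$, with total mass $O((1+|i|)^{-2})$ at index $i$. Sampling in proportion to absolute mass gives a bounded multiple $Y$ of an interval indicator with $\mathbb EY(x)=\Gamma(x)$ and $\mathbb EY(x)^2\le C(1+|x|)^{-2}$.

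For each $s$, draw $w$ from $p_s$, then draw $Y$, and average $n$ independent copies. This estimates $f_s$ without bias, with variance at most

$$\frac{C\kappa_s^2}n\int\Big(1+\frac{|z+w\cdot v-t_w|}s\Big)^{-2}p_s(w)\,dw .$$

Its integral in $z$ is at most $C\kappa_s^2s/n\le C\delta$. Since $\int(1+|w\cdot v-t_w|/\bar s)^2p_s(w)\,dw\le C$, the variance is also at most $C\kappa_s^2\bar s^2/(nz^2)\le C/z^2$.

Sample $\Phi(z)-\mathbf 1[z\le0]$ in the same way, and let $W_\varsigma$ be $\mathbf 1[z\le0]$ plus all the estimators. Their $O(\log n)$ variances add, which proves (1). Finally, $|W_\varsigma|\le C+C\sum_s\kappa_s\le C\sqrt n$. ∎

We turn to lower bounds. Write points of $Q=[-1,1]^d$ as $(u,z)\in\mathbb R^k\times\mathbb R$. For a small constant $s_0$, the map $(u,z)\mapsto(s_0u,z/2-1)$ sends $Q$ into the marked cube $[-2,2]^d$. It pulls the unit ball back to $\{z\ge f_*(u)\}$, where $f_*(u)=2-2\sqrt{1-s_0^2|u|^2}$.

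Put $\kappa=2s_0^2$. Let $\mathcal F$ be the class of smooth $f$ on $[-1,1]^k$ with

$$f(0)=0,\quad\nabla f(0)=0,\quad\kappa I\preceq D^2f\preceq2\kappa I,\quad|\partial^\gamma f|\le1\ \ (3\le|\gamma|\le k+3).$$

Fix $s_0$ so small that $f_*\in\mathcal F$ and $|f|\le1/4$ for all $f\in\mathcal F$. Define

$$E(n_1,\dots,n_L)=\inf_{f\in\mathcal F,\ h\in\mathcal N(n_1,\dots,n_L)}\int_Q\big(h-\mathbf 1[z\ge f(u)]\big)^2 .$$

**Lemma 6 (The Last Layer).** *$E(n)\ge c(1+n)^{-1/k}$.*

*Proof.* A function $h\in\mathcal N(n)$ is a sum of $n+1$ ridge functions, in unit directions $\theta_0,\dots,\theta_n$. We construct a test function in $Q$ orthogonal to all of them. Let $A$ be a large constant, $m=\lceil A(n+1)^{1/k}\rceil$ and $\nu=Am$.

**A multiplier.** The real homogeneous polynomials of degree $m$ on $\mathbb R^d$ form a space of dimension $D_m\ge m^k/k!$. Take an orthonormal basis for the uniform probability measure on the sphere, such that all but at most $n+1$ members vanish at every $\theta_j$. By rotation invariance, the squares of the whole basis sum to $D_m$ on the sphere. Let $P$ be $D_m^{-1}$ times the sum of the squares of the vanishing members. Then $P(\theta_j)=0$. On the sphere, $0\le P\le1$, and the mean of $1-P$ is at most $k!A^{-k}$.

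Put

$$s(t)=\Big(\frac{\sin(t/32m)}{t/32m}\Big)^2,\qquad T(t)=\sum_{j=m}^{2m}\binom{2m}j(1-s(t))^js(t)^{2m-j}.$$

The function $T$ is even and entire, is $O_m(e^{|\operatorname{Im}t|/8})$, and vanishes to order $2m$ at zero. For real $t$ it lies in $[0,1]$. Markov's inequality for a binomial variable gives $1-T\le2s\le C(m/t)^2$.

Hence $\mathfrak m(\zeta)=P(\zeta)T(|\zeta|)/|\zeta|^{2m}$ extends to an entire function. By the Paley–Wiener–Schwartz theorem, it is the Fourier transform of a distribution supported in the ball of radius $1/8$. On $\mathbb R^d$ it is even, takes values in $[0,1]$, and vanishes on each line $\mathbb R\theta_j$.

**The test function.** Fix smooth functions $\chi$ and $\Gamma$, supported in $[-\frac12,\frac12]^k$ and $[-\frac14,\frac14]$, with $\int\chi=1$ and $\Gamma(0)=1$. Set

$$\varphi_0(u,z)=\chi(u)\,\Gamma\big(\nu(z-f(u))\big),\qquad\hat\varphi=\mathfrak m\hat\varphi_0,\qquad e=\varphi_0-\varphi .$$

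Then $\varphi$ is smooth and supported in the interior of $Q$. The $L^2$ norms of $\nabla\varphi_0$, $\partial_z\varphi$ and $\partial_ze$ are $O(\sqrt\nu)$. By the Fourier slice theorem, $\int h\,\partial_z\varphi=0$. Therefore

$$\int_Q\big(h-\mathbf 1[z\ge f(u)]\big)\,\partial_z\varphi=1-\int e(u,f(u))\,du.\tag{3}$$

Since $e(u,f(u))^2\le2\int|e\,\partial_ze|\,dz$, the square of the last integral in (3) is at most $C\|e\|_2\sqrt\nu$.

**Bounding $e$.** Write $\zeta=(\xi,\omega)$. Then

$$\hat\varphi_0=\nu^{-1}\hat\Gamma(\omega/\nu)\,\mathcal I,\qquad\mathcal I=\int\chi(u)e^{-i(\xi\cdot u+\omega f(u))}\,du.$$

We have $|\nabla f(u+y)-\nabla f(u)|\ge\kappa|y|$. Integrating by parts $k+1$ times in $u$ gives

$$|\mathcal I|^2\le\int\Big|\int\chi(u+y)\chi(u)e^{-i\omega(f(u+y)-f(u))}du\Big|\,dy\le C\int(1+|\omega||y|)^{-k-1}dy\le C|\omega|^{-k}.$$

Let $0<\eta<1$, and split $\int(1-\mathfrak m)^2|\hat\varphi_0|^2$ into three regions.

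- The region $|\omega|\le\eta\nu$ contributes $O(\eta/\nu)$, by Plancherel's theorem in $\xi$.
- The region $|\zeta|\ge\nu/\eta$ contributes $O(\eta^2/\nu)$, by the bound on $\nabla\varphi_0$.
- Elsewhere, $|\hat\varphi_0|^2\le C\nu^{-2}(\eta\nu)^{-k}$ and $1-\mathfrak m\le1-P(\zeta/|\zeta|)+C(\eta A)^{-2}$. The contribution is $O\big(\nu^{-1}\eta^{-2k-1}(A^{-k}+(\eta A)^{-2})\big)$.

Choosing $\eta$ small and then $A$ large makes $\nu\|e\|_2^2$ as small as we wish, so that (3) is at least $1/2$. By Cauchy–Schwarz, the squared error is at least $c/\nu$. ∎

**Lemma 7 (Removing a Layer).** *For $L\ge2$, $E(n_1,\dots,n_L)\ge c(1+n_1)^{-2}E(n_2,\dots,n_L)$.*

*Proof.* For $u_0\in[-\frac12,\frac12]^k$ and small $r$, consider the parabolic rescaling

$$T_{u_0}(u,z)=\big(u_0+ru,\ f(u_0)+r\nabla f(u_0)\cdot u+r^2z\big).$$

It maps $Q$ into $Q$ with Jacobian $r^{k+2}$. It pulls the epigraph of $f$ back to the epigraph of another member of $\mathcal F$.

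We claim that a hyperplane meets $T_{u_0}(Q)$ only for $u_0$ in a set of measure $O(r)$. This is clear for hyperplanes parallel to the $z$-axis. Otherwise write the hyperplane as $z=\ell(u)$ and put $g=f-\ell$. An intersection requires

$$|g(u_0)|\le r\|\nabla g(u_0)\|_1+r^2 .$$

The set $\{|\partial_1g|\le r\}$ has measure $O(r)$. Outside it, the inequality implies $|g|\le s|\partial_ig|$ for some $i$, where $s=(k+1)r$.

Restrict $g$ to a line in direction $i$, so that $\kappa\le g''\le2\kappa$. The interval $\{|g'|\le4\kappa s\}$ has length at most $8s$. On each of the at most two remaining intervals,

$$(g/g')'=1-(g/g')(g''/g')\ge1/2\qquad\text{wherever }|g/g'|\le s.$$

So $|g/g'|\le s$ holds on a subinterval of length at most $4s$. Fubini's theorem proves the claim.

Take $r=c/(1+n_1)$. For at least half of the $u_0$, the set $T_{u_0}(Q)$ misses every first-layer hyperplane. The first layer can be deleted there, so the squared error on $T_{u_0}(Q)$ is at least $r^{k+2}E(n_2,\dots,n_L)$. A point lies in $T_{u_0}(Q)$ only for $u_0$ in a set of measure at most $(2r)^k$. Integrating over $u_0$ finishes the proof. ∎

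*Proof of Proposition 2.* Pull the network back to $Q$. Apply Lemma 7 a total of $L-1$ times, and then Lemma 6. ∎

*Proof of Proposition 1.* Listing all activation patterns shows that a network of size $N$ is affine on each component of the complement of at most $N2^N$ hyperplanes. Run the proof of Lemma 7 with these hyperplanes, $f=f_*$ and $r=c/(1+N2^N)$.

All the sets $T_{u_0}(Q)$ lie in the layer $\{|z-f_*(u)|\le2r^2\}\subset Q$, which has volume $O(r^2)$. The squared error on this layer is at least $cr^2E(0)$. The layer does not depend on the network. Choose a continuous probability density that is at least half the uniform density on its image. ∎

### A.4 Lower Bound for Topological Representatives

*Proof of Theorem 1.* Say that a function $g$ *splits* a grid cube if $\mathbf 1[g>0]$ is not constant on its vertices. If $g$ is affine on a cube and does not split it, then $\sigma(g)$ is affine there.

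**Shallow functions split few marked cubes.** Let $g\in\mathcal N(n)$ with $n\ge0$. Along each grid line, $\mathbf 1[g>0]$ changes at most $n+1$ times. Every split cube has an edge whose endpoints disagree, so $g$ splits at most $C(n+1)G^{d-1}$ cubes. The expected number of draws that it splits is at most $C(n+1)\beta/G$.

There are $V=(G+1)^d$ vertices. By Sauer's lemma, an $m$-dimensional space of functions produces at most $(V+1)^m$ positivity patterns on them. Each hidden neuron therefore has at most $(V+1)^{d+1}$ patterns. Once these are fixed, the vertex values of $g$ lie in a space of dimension at most $(n+1)(d+1)$. Hence $\mathcal N(n)$ has at most $(2G)^{C(n+1)}$ patterns.

A binomial variable $Y$ satisfies $\Pr[Y\ge t]\le2^{-t}$ for $t\ge6\mathbb EY$. Take $t=C'(n+1)(\beta/G+\log 2G)$ with $C'$ large, and sum over all patterns and all $n$. With probability at least $1-1/(2G)$, every $g\in\mathcal N(n)$, for every $n$, splits at most a fraction $\gamma(n+1)$ of the draws, where

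$$\gamma=\frac{C\log(2G)}{\min\{\beta,G\}}.$$

Assume this event. By the hypothesis on $N$, we may also assume $\gamma N^2\ge1$.

**The first two layers lose a factor $\gamma$.** We claim that on at least half of the drawn cubes, the network agrees with a member of $\mathcal N(n_1,n_2,N,\dots,N)$, with $L$ layers, such that

$$(1+n_1)(1+n_2)\le12\gamma N^2.\tag{4}$$

On average over the draws, at most $\gamma N$ first-layer pre-activations split a cube.

Suppose $\gamma N\ge1/4$. At least half of the cubes are split by at most $2\gamma N$ of them. On such a cube, delete the other first-layer neurons. Then $1+n_1\le6\gamma N$ and $1+n_2\le2N$, which gives (4).

Suppose $\gamma N<1/4$. At least three quarters of the cubes are split by no first-layer pre-activation. On these, $n_1=0$ and every second-layer pre-activation is affine. Globally, each second-layer pre-activation belongs to $\mathcal N(N)$, so on average at most $\gamma N(N+1)\le2\gamma N^2$ of them split a cube. At least three quarters of the cubes are therefore split by at most $8\gamma N^2$ of them. At least half of the cubes have both properties, and (4) holds on those.

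Proposition 2 now gives

$$R(h)\ge\tfrac12c^L(12\gamma N^2)^{-2}(2N)^{-2(L-3)-1/k}.$$

Since $4+2(L-3)+1/k=\alpha$, this is the stated bound after adjusting $c$. ∎

### A.5 Approximating Topological Representatives

*Proof of Theorem 2.* By Lemma 1, it suffices to build a gated network. Let $p_0$ be the dimension of the space of pairs $(g,H)$ in Lemma 4. Put $\delta=n^{-1/k}$ and $\eta=n^{-2L-p_0-2}$.

**Pieces and classes.** Take all boxes half-open, which changes only a null set. Intersect each box $X$ with the dyadic cubes whose side is the least power of two not smaller than the longest side of $X$. This produces at most $2^d$ *pieces*, each a box inside its own dyadic cube. By volume, only $O(1)$ pieces share a cube.

Rescale the cube of a piece to $[0,1)^d$, with coordinate $y$. On the piece, $\mu$ has density at most $C\mu(X)$ in $y$. The primitive is $\{F\le0\}$ for a polynomial $F$ of degree at most four. For a torus in standard position, it is

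$$(|x|^2+r'^2-r^2)^2-4r'^2|x'|^2 .$$

The gradient does not vanish on the zero set, and the rescaled primitives range over a compact family. We may therefore normalize $F$ to have coefficients in $(-\frac12,\frac12)$ and $|F|+|\nabla F|\ge2c_0$ on $[0,1]^d$, for a constant $c_0>0$. Restricting to coordinate lines, on which $F$ has $O(1)$ monotone pieces, gives

$$\operatorname{vol}\{y\in[0,1]^d:|F(y)|\le t\}\le Ct\qquad(t>0).\tag{5}$$

Sort the dyadic levels modulo $\lceil\log_2(1/\eta)\rceil$, and separate pieces that share a cube. This divides the pieces into $O(L\log n)$ classes. Within a class, the cubes are distinct, and their sides are equal or differ by a factor of at least $1/\eta$. We build one network for each class, vanishing off its pieces, and add the results. Fix a class.

**Local coordinates.** Let $\mathcal J_i$ be the set of projections of its cubes onto axis $i$. There are $O(\beta)$ cubes, and $[0,1)$ contains $O(1/\tau)$ dyadic intervals of length at least $\tau/\Lambda$. Thus $|\mathcal J_i|=O(B)$.

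Let $J_i(x_i)$ be the shortest member of $\mathcal J_i$ containing $x_i$, and let $y_i\in[0,1)$ be the relative position of $x_i$ in it. Number the members from $1$. If none contains $x_i$, use index $0$ and $y_i=0$.

Call a point of a piece *visible* if $\prod_iJ_i(x_i)$ is the cube of that piece. An invisible point has a coordinate in an interval shorter by a factor of at least $1/\eta$. So the invisible points occupy a fraction $O(\beta\eta)$ of the cube.

Set $m_1=m_2=\lceil n/\sqrt B\rceil$ and $m_3=\dots=m_{L-1}=n$. Expand $y$ in these bases:

$$y=a+\rho u,\qquad a_i=\sum_{\ell=1}^{L-1}\frac{a_{i\ell}}{m_1\cdots m_\ell},\qquad\rho=\frac1{m_1\cdots m_{L-1}},\qquad u\in[0,1)^d,$$

with integer digits $0\le a_{i\ell}<m_\ell$. Then

$$n^{-(L-1)}\le\rho\le\min\{Bn^{-(L-1)},\,1/n\}.\tag{6}$$

The index of $J_i$, the coordinate $y_i$ and the digits $a_{i1},a_{i2}$ are piecewise affine in $x_i$, with $O(Bm_1m_2)=O(n^2)$ breakpoints. Lemma 2 puts them in $V_2$. For $3\le\ell\le L-2$, comparing the current remainder with the multiples of $1/n$ puts $a_{i\ell}$ in $V_\ell$. The last digits are $\lfloor ny'\rfloor$, where $y'\in V_{L-2}^d$ is the remainder at that point.

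**Identifying the primitive.** A suitable integer combination of the $d$ indices determines $\prod_iJ_i(x_i)$. Apply Lemma 2 to it, with $O(\beta)=O(n^2)$ breakpoints. This puts in $V_4\subset V_{L-2}$ the following data of the piece having that cube:

- the coordinates of its $2d$ faces;
- the first $2L$ base-$n$ digits of each coefficient of $F$, shifted by $1/2$.

If no piece has that cube, return an empty box and zero digits.

The number $Z$ of violated face inequalities lies in $V_5\subset V_{L-1}$. It vanishes exactly at the visible points of the pieces in the class. Lemma 3 now applies, with $\mathbf a$ the list of all $O(L)$ digits.

**The last layer.** Let $\bar F$ be $F$ with its coefficients truncated as above. Put $f_0=\bar F(a)$ and $g_0=\nabla\bar F(a)$. These are polynomials of degree at most five in $\mathbf a$. They differ from $F(a)$ and $\nabla F(a)$ by $O(n^{-2L})=O(\rho^2/n)$.

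Also compute the gradient and half the Hessian using only the first digit of each coefficient and the first three digits of each $y_i$. Add one random vector, uniform in $[0,1/n]^{p_0}$ and common to all inputs. Call the result $(g,H)$. It depends on $O(1)$ digits, and

$$|g-g_0|+\|H-\tfrac12D^2F(a)\|\le C/n .$$

Take $b$ and $A_\varsigma$ from Lemma 4, evaluated at $(g,H)$. Draw the functions $W_\varsigma$ of Lemma 5 independently of the random vector. Define

$$z=\frac{f_0}{\rho^2}+\frac{(g_0-f_0b)\cdot u}{\rho},\qquad v_\varsigma=A_\varsigma u,$$

$$\bar h=\mathbf 1[Z=0]\Big(\sum_\varsigma W_\varsigma(z,v_\varsigma)-(2^k-1)\mathbf 1[z\le0]\Big).\tag{7}$$

Substitute $u=(y-a)/\rho$, and multiply each inequality in (7) by the square of a common denominator of $b$ and the $A_\varsigma$. This also defines (7) where the denominator vanishes.

Each inequality becomes affine in $y$, with coefficients polynomial in $\mathbf a$ of degree $D=(L\log n)^{O(1)}$. A monomial involves the $O(1)$ digits defining $(g,H)$ and at most six others, so these polynomials are $D$-sparse. They are the same for all pieces in the class. By Lemma 3, (7) takes $(L\log n)^{O(1)}n$ gates. Summing over the classes and applying Lemma 1 preserves this size bound.

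**Bounding the error.** Fix a piece. We bound the expected squared difference between the bracket in (7) and $\mathbf 1[F\le0]$, integrated over all $y\in[0,1)^d$. There are three kinds of cells $a+\rho[0,1)^d$. Let $C_1$ be a large constant.

*Exceptional cells.* The pair $(g,H)$ of a given cell falls in the exceptional set of Lemma 4 with probability $O(\eta n^{p_0})$. The squared error is always $O(n)$. By (6), these cells contribute $O(\rho^2\delta)$.

*Other cells with $|f_0|>C_1\rho$.* Both $F(y)$ and $\rho^2z$ lie between $f_0/2$ and $3f_0/2$ throughout the cell. In particular, $|z|$ exceeds every $|q_\varsigma(v_\varsigma)|$. So $\mathbf 1[z\le0]$ and all the indicators $\mathbf 1[z+q_\varsigma(v_\varsigma)\le0]$ equal $\mathbf 1[F\le0]$. By the second bound in (1) and by (5), these cells contribute at most

$$C\log n\int_{|F|\ge\rho}\frac{\rho^4}{F^2}\,dy\le C\rho^3\log n\le C\rho^2\delta\log n .$$

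*Other cells with $|f_0|\le C_1\rho$.* Here $|g|>c_0$, because $n\ge C$. Write $q^*=q_{\varsigma^*}(v_{\varsigma^*})$. Lemma 4 and Taylor's formula give

$$\begin{aligned}(1+\rho\,b\cdot u)\,\rho^2(z+q^*)&=f_0+\rho\,g_0\cdot u+\rho^2\big((g_0\cdot u)(b\cdot u)+q^*\big)+O(\rho^3)\\&=F(y)+O(\rho^2/n).\end{aligned}$$

Hence $\mathbf 1[F\le0]=\mathbf 1[z+q^*\le0]$ unless $|z+q^*|\le C/n$. For $\varsigma\ne\varsigma^*$, we have $\mathbf 1[z+q_\varsigma(v_\varsigma)\le0]=\mathbf 1[z\le0]$ unless $|z|\le C/n$.

When $u$ moves at unit speed parallel to $g$, every $v_\varsigma$ is constant, and $z$ changes at a constant rate of at least $c/\rho$. Integrate along these lines, using the first bound in (1) and $1/n\le\delta$. The expected squared error has mean $O(\rho\delta\log n)$ over the cell. By (5), these cells have total volume $O(\rho)$, so they contribute $O(\rho^2\delta\log n)$.

At invisible points the output is zero, which adds $O(\beta\eta)=O(\rho^2\delta)$. Each piece of a box $X$ therefore contributes at most $C\mu(X)\rho^2\delta\log n$ to the expected risk. Outside the pieces, both the output and the target vanish almost everywhere. Summing and using (6), the expected risk is at most $CB^2n^{-\alpha}\log n$. Fix random choices attaining this bound, and apply Lemma 1. ∎

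### A.6 Overall Complexity

*Proof of Theorem 3.* **Upper bound.** Apply Theorem 2 with $n=\lceil C'\lambda\Psi\rceil$. Then $n\ge\sqrt\beta$, $\log n=O(\lambda+\log C')$ and $B^2n^{-\alpha}\le\epsilon(C'\lambda)^{-\alpha}$. For a large constant $C'$, the risk is at most $\epsilon$ and the size is at most $\lambda^C\Psi$.

**Lower bound, first term.** Let $N=S_L(\beta,\tau,\epsilon)$, $G=\lfloor\beta^{1/d}\rfloor$ and $m=G^d\ge2^{-d}\beta$. Mark any subset of the $m$ grid cubes, and let $\mu$ be uniform on $[0,1]^d$. This is a $(\beta,\tau)$-instance, because $1/(4G)\ge\tau$. For each subset, choose a network of size at most $N$ and risk at most $\epsilon$, and threshold it at $1/2$.

The $m$ possible balls have a total volume $v_d>0$ depending only on $d$. Translate all $m$ centres by a common vector, uniform in the ball of radius $1/(4G)$. Each network misclassifies an expected fraction at most $4\epsilon/v_d$ of the translated centres.

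Take $\epsilon_0=v_d/64$. Then for some translation, at least half of the $2^m$ labelings are reproduced with at most $m/8$ errors. A Hamming ball of radius $m/8$ has at most $2^{0.55m}$ elements, so the networks realize at least $2^{0.45m-1}$ patterns. By Sauer's lemma, their VC-dimension is at least $cm$ once $m\ge C$.

All these networks fit into one architecture with $L$ hidden layers and $W=O(LN^2)$ parameters. Its VC-dimension is $O(WL\log W)$ by Bartlett et al. (2019). Together with $N\ge1$, this gives

$$N\ge\lambda^{-C}\sqrt\beta.\tag{8}$$

**Lower bound, second term.** Put $B'=\min\{\beta,\lfloor1/(4\tau)\rfloor\}\ge B/8$. Apply Theorem 1 with $B'$ draws and $G=B'$. The result is a $(\beta,\tau)$-instance. With $N'=\max\{N,\lceil\sqrt{B'}\rceil\}$, and using $\alpha\ge L$, we obtain

$$N'\ge c\left(\frac{B^2}{\epsilon\log^2(2\beta)}\right)^{1/\alpha}.$$

By (8), $N\ge\lambda^{-C}N'$. Combining the two lower bounds gives $N\ge\lambda^{-C}\Psi$. ∎

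*Proof of Corollary 1.* Let $\beta\to\infty$ and $\epsilon=\beta^{-\alpha}$. Put $\tau_1=1/(4\beta)$ and $\tau_2=\beta^{-1/d}/4$. We suppress powers of $\log\beta$.

Theorem 3 at $(1,\tau_1,\epsilon)$ gives $g(\tau_1,\epsilon)\lesssim\beta$. At $(\beta,\tau_2,\epsilon)$ it gives $f(\beta,\epsilon)\lesssim\beta^{1+2/(d\alpha)}$. At $(\beta,\tau_1,\epsilon)$ it gives $f(\beta,\epsilon)+g(\tau_1,\epsilon)\gtrsim\beta^{1+2/\alpha}$. These are incompatible because $d\ge2$. ∎
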